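# A Note on Approximating Lexicographically Optimal Flows by Equality Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced flows were introduced for equality networks, and Kamiyama reduced their weighted version in general networks to lexicographically optimal flows. We ask how closely an equality network with the same sources can reproduce the max-min value of the lexicographically optimal flows of a given network, for all weights at once. For acyclic integral networks with maximum flow value $B$ and fixed depth $L\ge2$, we prove that the worst-case factor is $\Theta((B/\ln B)^{1-1/L})$. Here depth counts the finite-capacity non-source arcs on a path. At a suitable logarithmic depth the factor is $\Theta(B/\ln B)$, while a single good always achieves $B$. We also construct networks of depth two with $k$ sources and $O(k)$ arcs that require a factor of at least $k^{1/100}$.

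*Keywords:* equality network, lexicographically optimal flow, coverage function, gammoid

## 1. Introduction

An equality network is the bipartite network of buyers and goods in which Devanur, Papadimitriou, Saberi, and Vazirani [1] defined balanced flows. Darwish and Mehlhorn [2] computed these flows by parametric maximum flow. Kamiyama [3] allowed general networks and weighted sources, and reduced this setting to the lexicographically optimal flows of Megiddo [4] and Fujishige [5]. It is natural to ask how much more general this setting is. With auxiliary buyers the difference is small, since every gammoid is a contraction of a transversal matroid [6]. We ask what happens when the buyers must stay the same, but budgets, goods, prices, and edges may be chosen freely.

In this paper, we measure the difference by the factor within which one equality network can reproduce the smallest weighted value in a lexicographically optimal flow, for every weight function. For acyclic integral networks of value at most $B$, we prove the following (see Sections 2–4 for definitions).

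- For every fixed depth $L\ge 2$, the worst-case factor is $\Theta((B/\ln B)^{1-1/L})$.
- For depth $16\lceil\ln B\rceil+1$, it is $\Theta(B/\ln B)$. Thus, arbitrarily many goods may improve on a single good only by a logarithmic factor.
- In terms of the number $k$ of sources, it can be at least $k^{1/100}$, even for depth two and $O(k)$ arcs.

The networks attaining the first two bounds have size superpolynomial in $B$.

The closest earlier work concerns approximation by coverage functions. Devanur, Dughmi, Schwartz, Sharma, and Singh [7] deduced from [8, 9, 10] that the factor for monotone submodular functions on $k$ elements lies between $\Omega(k^{1/3}/\log^2k)$ and $O(\sqrt k\log k)$. Their lower bound counts a family of $2^{k^{\Omega(\log k)}}$ matroids. It does not carry over to networks, since there are only $2^{\mathrm{poly}(k)}$ gammoids [11]. Their lower bound for uniform matroids, which are gammoids, is a constant. We know of no earlier unbounded lower bound for gammoids. Our proofs give a polynomial one already for transversal matroids, and the tight order $\Theta(\sqrt{B/\ln B})$ for transversal matroids of rank $B$.

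Our examples of depth two resemble the integrality gap instances for directed Steiner trees of Zosin and Khuller [12] and Li and Laekhanukit [13]. Their arguments concern subtrees of the given graph, whereas a good here may be adjacent to any set of buyers. Our upper bound combines the hashing used in [7] with a sparse form of random linear network coding [14], analyzed by the frontier argument of [15].

## 2. Preliminaries

We write $[n]:=\{1,\dots,n\}$ and $\xi(X):=\sum_{u\in X}\xi(u)$. A *network* $N=(D,c)$ consists of a finite directed graph $D$, with a set $S$ of sources and a sink $t$, and capacities $c(a)\in\mathbb R_+\cup\{\infty\}$. We impose the following conditions.

- No arc enters a source or leaves $t$.
- Each source $v$ has exactly one leaving arc $a_v$, which does not enter $t$. Its capacity $e(v)$ is finite and is called the *budget* of $v$.
- Every arc entering $t$ has finite capacity.
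- Every source can send a positive amount of flow to $t$.

We call $N$ *integral* if all finite capacities are integers. A *bottleneck* is an arc of finite capacity that does not leave a source. The *depth* of an acyclic network is the largest number of bottlenecks on a directed path.

For a feasible flow $f$, let $\mathrm{val}_f(v):=f(a_v)$. Let $P(N)$ be the set of all vectors $\mathrm{val}_f$, and let $\rho_N(X):=\max\{x(X)\mid x\in P(N)\}$. The *value* of $N$ is $\rho_N(S)$. Replacing infinite capacities by the value does not change $P(N)$. It is known [4] that

$$P(N)=\{x\in\mathbb R_+^S\mid x(X)\le\rho_N(X)\text{ for all }X\subseteq S\}.\tag{1}$$

A *linkage graph* $G$ is a finite acyclic directed graph with a set of *terminals*, which have no leaving arcs. Its *height* is the largest number of vertices on a path. For a vertex set $W$, let $r(W)$ be the maximum number of vertex-disjoint paths from $W$ to the terminals. By Menger's theorem, $r(W)$ is also the minimum size of a vertex set meeting all paths from $W$ to the terminals. The restrictions of such functions $r$ are rank functions of gammoids.

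We use the following case of Hoeffding's inequality [16]. If $b_1,\dots,b_n\ge0$ have sum $\beta>0$, and $J$ is a uniformly random subset of $[n]$, then

$$\Pr\Big[\sum_{i\in J}b_i<\frac\beta4\Big]\le\exp\Big(-\frac{\beta^2}{8\sum_i b_i^2}\Big).\tag{2}$$

## 3. Equality Networks

In an *equality network* $M$, each source $v$ has its own buyer vertex, which is the head of $a_v$. Arcs of infinite capacity lead from buyers to goods. Each good $j$ has an arc to $t$, whose capacity $p(j)$ is its price. Thus, $M$ has depth one. We place no bound on the number of goods.

Let $\Gamma(Y)$ be the set of goods adjacent to the buyers of $Y\subseteq S$. The max-flow min-cut theorem gives

$$\rho_M(X)=\min_{Y\subseteq X}\big(e(X\setminus Y)+p(\Gamma(Y))\big).\tag{3}$$

A *coverage function* on a finite set $U$ is a function of the form

$$g(X)=\sum_{H\subseteq U:\ H\cap X\neq\emptyset}p_H,\qquad p_H\ge0.$$

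The function $Y\mapsto p(\Gamma(Y))$ is a coverage function. Conversely, every coverage function on $S$ arises in this way, by taking a good of price $p_H$ for each set $H$.

## 4. Lexicographically Optimal Flows

Assume that we are given a network $N$ and positive weights $\omega$ on $S$. For each feasible flow $f$, list the numbers $\mathrm{val}_f(v)/\omega(v)$ in non-decreasing order. A flow whose list is lexicographically largest is *lexicographically optimal*. Let $\lambda_N(\omega)$ be the first entry of this list. By (1),

$$\lambda_N(\omega)=\max\{\lambda\mid\lambda\omega\in P(N)\}=\min_{\emptyset\ne X\subseteq S}\frac{\rho_N(X)}{\omega(X)}.\tag{4}$$

We say that an equality network $M$ with source set $S$ *$\alpha$-approximates* $N$ if

$$\lambda_M(\omega)\le\lambda_N(\omega)\le\alpha\lambda_M(\omega)\quad\text{for all positive }\omega.$$

The budgets in $M$ may differ from those in $N$.

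**Lemma 1.** *$M$ $\alpha$-approximates $N$ if and only if $\rho_M\le\rho_N\le\alpha\rho_M$.*

*Proof.* The "if" part follows from (4). Conversely, a positive vector $\omega$ belongs to $P(N)$ exactly when $\lambda_N(\omega)\ge1$, and similarly for $M$. Positive vectors are dense in both polytopes, because every source can send flow. Hence $P(M)\subseteq P(N)\subseteq\alpha P(M)$, which gives the claim. ∎

An $\alpha$-approximation preserves more than the first entry. For a lexicographically optimal flow $f$ and $\lambda\ge0$, the set $X=\{v\mid \mathrm{val}_f(v)\le\lambda\omega(v)\}$ satisfies $\mathrm{val}_f(X)=\rho_N(X)$ [5]. Therefore

$$\sum_{v\in S}\min\{\mathrm{val}_f(v),\lambda\omega(v)\}=\min_{X\subseteq S}\big(\rho_N(X)+\lambda\omega(S\setminus X)\big),$$

and Lemma 1 shows that all these sums are preserved within the factor $\alpha$.

Let $\alpha(N)$ be the infimum of the numbers $\alpha$ for which some equality network $\alpha$-approximates $N$. Let $\alpha^*(L,B)$ be the supremum of $\alpha(N)$ over acyclic integral networks of depth at most $L$ and value at most $B$. Notice that every integral network of value $B$ satisfies $\alpha(N)\le B$. Indeed, we can take unit budgets and one good of price one adjacent to all buyers.

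## 5. Main Results

Throughout this section, $B\ge3$ is an integer.

**Theorem 1.** *For every fixed integer $L\ge2$, as $B\to\infty$,*
$$\alpha^*(L,B)=\Theta\big((B/\ln B)^{1-1/L}\big).$$

**Theorem 2.** *For all $L\ge1$,*
$$\alpha^*(L,B)=O\Big(\frac{B}{\ln B}\,\ln\Big(2+\frac{L}{\ln B}\Big)\Big).$$
*If $L\ge16\lceil\ln B\rceil+1$, then $\alpha^*(L,B)=\Omega(B/\ln B)$. Both implied constants are absolute.*

**Theorem 3.** *For infinitely many $k$, there is an acyclic integral network $N$ of depth two, with $k$ sources and at most $3k$ arcs, such that $\alpha(N)\ge k^{1/100}$.*

### 5.1. Upper bounds

**Lemma 2.** *Let $q$ be a prime, $0<\eta\le1$, and $0<\sigma\le(\eta(1-1/q))^{L-1}$. Define*
$$K:=\lceil\sigma B\rceil,\qquad\gamma:=\ln(1+\eta(q-1)),\qquad A:=1+\frac{\gamma K}{\ln(1+K)}.$$
*Then $\alpha^*(L,B)\le2A/\sigma$.*

*Proof.* Let $N$ be acyclic and integral, with depth at most $L$ and value at most $B$. We define a linkage graph $G$ of height at most $L$.

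- Each bottleneck $a$ gives $c(a)$ vertices, called its copies. The copies of arcs entering $t$ are the terminals.
- Each copy of $a$ has an arc to each copy of $a'$ whenever a possibly empty path of infinite-capacity arcs leads from the head of $a$ to the tail of $a'$.

For $Y\subseteq S$, let $W(Y)$ consist of the copies of those bottlenecks whose tails are reached by such a path from the head of some $a_v$ with $v\in Y$. Decomposing an integral flow into unit paths shows that $r(W(Y))$ is the maximum flow from $Y$ when budgets are ignored. Thus, by the max-flow min-cut theorem,

$$\rho_N(X)=\min_{Y\subseteq X}\big(e(X\setminus Y)+r(W(Y))\big).\tag{5}$$

We make the following random choices independently. Each vertex of $G$ is *alive* with probability $\eta$. Each arc $(u,w)$ receives a uniform coefficient $\beta_{uw}\in\mathbb F_q$. Give the terminals $z$ distinct unit vectors $\phi(z)$ over $\mathbb F_q$, and for every other vertex $u$ define

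$$\phi(u):=\sum_{(u,w):\ w\text{ alive}}\beta_{uw}\,\phi(w).$$

Finally, give each non-zero vector a uniform color in $[K]$. Let $g_0(W)$ be the expected number of colors of the non-zero vectors in $\phi(W)$. For each outcome this number is a coverage function of $W$, so $g_0$ is a coverage function. We claim that

$$\frac\sigma2\min\{B,r(W)\}\le g_0(W)\le A\,r(W).\tag{6}$$

Put $j:=r(W)$. For the second inequality, let $C$ be a set of $j$ vertices meeting all paths from $W$ to the terminals. Expanding the definition of $\phi$ until $C$ is reached shows that, for $u\in W\setminus C$, the vector $\phi(u)$ is spanned by the vectors of the alive vertices in $C$. The expected size of this span is at most $(1+\eta(q-1))^j=\exp(\gamma j)$. Therefore

$$g_0(W)\le j+\min\{K,\exp(\gamma j)-1\}\le j+\frac{\gamma jK}{\ln(1+K)}=Aj,$$

where the second step uses the convexity of $\exp$ on $[0,\ln(1+K)]$.

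For the first inequality, fix $j$ disjoint paths from $W$ to the terminals. Call a path *open* if all its vertices except possibly the first are alive. The paths are open independently, each with probability at least $\eta^{L-1}$. Condition on the alive vertices, and put a token on the terminal of each open path. We move the tokens backward along their paths, keeping the vectors at their positions linearly independent.

Process the non-terminals in reverse topological order, revealing the coefficients of their leaving arcs. Suppose that the current vertex $u$ immediately precedes, on one of the paths, a vertex $w$ holding a token. The vector $\phi(w)$ is outside the span of the vectors of the other tokens, and $w$ is alive. Hence, whatever the other coefficients are, at most one value of $\beta_{uw}$ puts $\phi(u)$ in that span. If this happens, discard the token. Otherwise, move it to $u$.

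Each move succeeds with conditional probability at least $1-1/q$. By sometimes discarding a token after an extra coin toss, we can make this probability exactly $1-1/q$. Then the $j$ paths deliver tokens to $W$ independently, each with probability at least $\sigma$. If $R$ tokens arrive, $\phi(W)$ contains at least $R$ distinct non-zero vectors. Thus,

$$g_0(W)\ge K\big(1-\mathbb E[(1-1/K)^R]\big)\ge K\big(1-(1-\sigma/K)^j\big)\ge\tfrac12\min\{K,\sigma j\}.$$

This proves (6).

Let $M$ be the equality network with the budgets of $N$ and with $p(\Gamma(Y))=g_0(W(Y))/A$. It exists because $W(Y)=\bigcup_{v\in Y}W(\{v\})$, so the right side is a coverage function. By (3), (5), and (6),

$$\rho_N(X)\ge\rho_M(X)\ge\frac{\sigma}{2A}\min\{B,\rho_N(X)\}=\frac{\sigma}{2A}\rho_N(X).$$

Lemma 1 finishes the proof. ∎

*Proof of the upper bound in Theorem 1.* Take $q=2$, $\eta=(\ln B/B)^{1/L}$, and $\sigma=(\eta/2)^{L-1}$. Then $\sigma B=2^{1-L}(\ln B)/\eta$. Since $\gamma\le\eta$, we have $\gamma K\le1+\ln B$. We also have $K\ge2^{1-L}B^{1/L}$. Thus $A=O(1)$ for fixed $L$, and $2A/\sigma=O((B/\ln B)^{1-1/L})$. ∎

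*Proof of the upper bound in Theorem 2.* Take $\eta=1$, and let $q$ be the least prime with $q\ge2+4L/\ln B$. Then $(1-1/q)^{L-1}\ge\exp(-2L/q)\ge B^{-1/2}$, so we may take $\sigma=B^{-1/2}$. This gives $2A/\sigma=O(B\ln q/\ln B)$. By Bertrand's postulate, $\ln q=O(\ln(2+L/\ln B))$. ∎

### 5.2. Tools for the lower bounds

Assume that we are given a linkage graph $G$ of height $L$ with $B$ terminals, a set $U$ of vertices that can reach a terminal, and a positive integer $n$. Define the network $N(G,U,n)$ as follows.

- Replace each vertex $u$ by an arc $(u^-,u^+)$ of capacity one, where $u^+=t$ if $u$ is a terminal.
- Replace each arc $(u,w)$ by an arc $(u^+,w^-)$ of infinite capacity.
- For each $u\in U$, add a set $S_u$ of $n$ sources, each with an arc of capacity one to $u^-$.

This network is acyclic and integral, with depth $L$ and value at most $B$. For a random subset $X$ of $U$, we write $\mathrm{hit}_X(H):=\Pr[X\cap H\ne\emptyset]$.

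**Lemma 3.** *Let $X,Y_1,\dots,Y_d$ be random subsets of $U$ that always satisfy $r(X)=B$ and $r(Y_i)\le r_i$. Assume that $\kappa_1,\dots,\kappa_d\ge0$ satisfy*
$$\mathrm{hit}_X(H)\le\sum_i\kappa_i\,\mathrm{hit}_{Y_i}(H)\quad\text{for all }H\subseteq U.$$
*Then $\alpha(N(G,U,n))\ge\min\{n,\ B/\sum_i\kappa_ir_i\}$.*

*Proof.* Suppose that $M$ $\alpha$-approximates $N:=N(G,U,n)$ with $\alpha<n$. We first find a coverage function $g$ on $U$ with $g\le r\le\alpha g$.

By Lemma 1, every budget in $M$ is at least $1/\alpha$. For $u\in U$, let $S'_u\subseteq S_u$ attain the minimum in (3) for $\rho_M(S_u)$. The total budget of $S_u$ in $M$ is at least $n/\alpha>1\ge\rho_M(S_u)$, so $S'_u\neq\emptyset$. Since $S'_u$ is a minimizer, (3) also gives $\rho_M(S'_u)=p(\Gamma(S'_u))$. That is, some flow from $S'_u$ alone saturates every good in $\Gamma(S'_u)$.

For $W\subseteq U$, put $S'_W:=\bigcup_{u\in W}S'_u$ and $g(W):=p(\Gamma(S'_W))$. Assign each good of $\Gamma(S'_W)$ to one $u\in W$ for which it belongs to $\Gamma(S'_u)$. From the flow of $S'_u$, keep only the part through the goods assigned to $u$. The sum of these flows is feasible, so $\rho_M(S'_W)=g(W)$. Since $\rho_N(S'_W)=r(W)$, Lemma 1 gives $g\le r\le\alpha g$.

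Multiply the assumed inequality by the coefficient $p_H$ of $g$ and sum over $H$. We obtain

$$B/\alpha\le\mathbb E[g(X)]\le\sum_i\kappa_i\,\mathbb E[g(Y_i)]\le\sum_i\kappa_ir_i.\qquad∎$$

In all our examples, $U=\Sigma^I$ for finite sets $\Sigma$ and $I$, and $x$ denotes a uniformly random point of $U$. One of the sets $Y_i$ will be $\{x\}$, for which $r(\{x\})=1$. The set $X$ will be a random line, and the other sets $Y_i$ will be random cubes.

**Lines.** We are given a family $\mathcal T$ of subsets of $I$, called *directions*, with $|\Sigma|^{|T|}=B$ for each $T\in\mathcal T$. A *line* in direction $T$ is the set of $B$ points with prescribed coordinates outside $T$. Let $X$ be the line through a uniform point in a uniform direction.

Fix $H\subseteq U$. On every line meeting $H$, mark one point of $H$. Let $\mathcal T(z)$ be the set of directions in which $z$ is the marked point of its line, and let $\tau(z):=|\mathcal T(z)|/|\mathcal T|$. Then $\tau$ vanishes outside $H$, and

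$$\mathrm{hit}_X(H)=B\,\mathbb E[\tau(x)].\tag{7}$$

If $y$ is obtained from a fixed point by resampling the coordinates in $R\subseteq I$ uniformly, then

$$\Pr[T\in\mathcal T(y)]\le|\Sigma|^{-|T\cap R|}.\tag{8}$$

Indeed, once the coordinates outside $T\cap R$ are fixed, all possible values of $y$ lie on one line in direction $T$, which has at most one marked point.

**Cubes.** Assume that we are given disjoint subsets of $I$, called *blocks*, and an integer $s\ge2$. Choose independent uniform points $x^1,\dots,x^s$. For a map $\pi$ from the blocks to $[s]$, let $x^\pi$ agree with $x^{\pi(b)}$ on each block $b$, and with $x^1$ outside the blocks. The *cube of side $s$* is the set $Q$ of all points $x^\pi$.

We associate a random triple $(x,J,y)$ with this cube. The set $J$ contains each block independently with probability $1-1/s$, independently of $x$. The point $y$ is obtained from $x$ by resampling the blocks in $J$. Notice that $y$ is also uniform and independent of $J$.

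**Lemma 4.** *Assume that $\psi\colon U\to\mathbb R_+$ vanishes outside $H$, that $\kappa\ge0$, and that $\mathbb E[\psi(x)\psi(y)]\le\kappa\,\mathbb E[\psi(x)]$. Then $\mathbb E[\psi(x)]\le\kappa\,\mathrm{hit}_Q(H)$.*

*Proof.* Let $F$ be the average of $\psi(x^\pi)$ over all $\pi$. For independent uniform maps $\pi$ and $\pi'$, the pair $(x^\pi,x^{\pi'})$ has the distribution of $(x,y)$. Thus $\mathbb E[F]=\mathbb E[\psi(x)]$ and $\mathbb E[F^2]\le\kappa\,\mathbb E[F]$. If $F>0$, then $Q$ meets $H$. The claim follows from the Cauchy–Schwarz inequality $\mathbb E[F]^2\le\Pr[F>0]\,\mathbb E[F^2]$. ∎

### 5.3. Fixed depth

Consider the complete $\Delta$-ary tree with levels $0,1,\dots,\ell$. Let $h(u)$ be the level of a node $u$, let $I(u)$ be the set of leaves in its subtree, and let $I$ be the set of all leaves. Put $\Sigma:=[B]$. Define the linkage graph $G_{\Delta,\ell}$ as follows.

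- The terminals are the elements of $\Sigma$.
- The other vertices are the pairs $(u,z)$, where $u$ is an internal node and $z\in\Sigma^{I(u)}$.
- For each child $w$ of $u$, there is an arc from $(u,z)$ to $(w,z|_{I(w)})$. If $w$ is a leaf, this pair means the terminal $z(w)$.

The height is $\ell+1$. Let $U$ be the set of vertices at the root, identified with $\Sigma^I$. The directions are the singletons $\{i\}$ with $i\in I$.

Every line $X$ satisfies $r(X)=B$. Indeed, the points of a line in direction $\{i\}$ differ in coordinate $i$, so following the tree toward $i$ gives disjoint paths. On the other hand, if the sets $I(w)$, $w\in\mathcal W$, partition $I$, then every path from $U$ to a terminal passes through a vertex belonging to a node of $\mathcal W$. Hence

$$r(Q)\le\sum_{w\in\mathcal W}\big|\{z|_{I(w)}\mid z\in Q\}\big|\quad\text{for all }Q\subseteq U.\tag{9}$$

Given $H$ and its marks, let $\tau_u(z)$ be the fraction of the leaves $i\in I(u)$ with $\{i\}\in\mathcal T(z)$. Our blocks will be sets $I(w)$, which we identify with the nodes $w$. By (8),

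$$\mathbb E[\tau_w(y)\mid x,J]\le1/B\quad\text{whenever }w\in J.\tag{10}$$

*Proof of the lower bound in Theorem 1.* Put

$$\ell:=L-1,\qquad m:=\lceil8\ln B\rceil,\qquad\Delta:=\lceil m(B/m)^{1/L}\rceil.$$

We may assume that $B>m$, so that $\Delta>m$. Fix $H\subseteq U$. For a point $z$ and an internal node $u$, call $m$ children $w$ with the largest values $\tau_w(z)$ *heavy*, breaking ties by a fixed rule. Call the other children *light*. Define

$$\psi_u(z):=\frac1\Delta\sum_{w\text{ light child of }u}\tau_w(z)\in[0,1].$$

Only $m^\ell$ leaves are reached from the root through heavy nodes alone. Every other leaf is in the subtree of a light node. Hence

$$\tau(z)\le(m/\Delta)^\ell\,\mathbf 1_H(z)+\sum_{u\text{ internal}}\Delta^{-h(u)}\psi_u(z).\tag{11}$$

Let $Q_u$ be the cube of side two whose blocks are the children of $u$. Apply (9) to these children together with the siblings of $u$ and of its ancestors. This gives $r(Q_u)\le2\Delta+(\ell-1)\Delta=L\Delta$.

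We next verify the condition of Lemma 4 for $\psi_u$. Condition on a point $y$ with $\psi_u(y)>0$. Let $\theta>0$ be the largest value $\tau_w(y)$ of a light child of $u$. For each child $w$, put $b_w:=\min\{\tau_w(y),\theta\}$, and let $\beta:=\sum_wb_w$. Then $\beta\ge m\theta$ and $\beta\ge\Delta\psi_u(y)$. By (2),

$$\Pr\Big[\sum_{w\in J}b_w<\frac\beta4\ \Big|\ y\Big]\le\exp\Big(-\frac{\beta}{8\theta}\Big)\le\frac1B.$$

Outside this exceptional event, $\psi_u(y)\le(4/\Delta)\sum_{w\in J}\tau_w(y)$. On the exceptional event we use $\psi_u(x)\le1$. By (10) and $\mathbb E[|J|]=\Delta/2$,

$$\mathbb E[\psi_u(x)\psi_u(y)]\le\frac1B\,\mathbb E[\psi_u(y)]+\frac4\Delta\,\mathbb E\Big[\psi_u(x)\sum_{w\in J}\tau_w(y)\Big]\le\frac3B\,\mathbb E[\psi_u(x)].$$

Now (7), (11), and Lemma 4 imply that

$$\mathrm{hit}_X(H)\le B(m/\Delta)^\ell\,\mathrm{hit}_{\{x\}}(H)+3\sum_{u\text{ internal}}\Delta^{-h(u)}\,\mathrm{hit}_{Q_u}(H).$$

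The cubes and the coefficients do not depend on $H$. We have $B(m/\Delta)^\ell\le\Delta$ and $\sum_u\Delta^{-h(u)}=\ell$. Thus, Lemma 3 gives

$$\alpha(N(G_{\Delta,\ell},U,B))\ge\frac{B}{(1+3L^2)\Delta}=\Omega\big((B/\ln B)^{1-1/L}\big).\qquad∎$$

### 5.4. Logarithmic depth

We use the same graph with a binary tree. The blocks of a cube are now the siblings along a path.

*Proof of the lower bound in Theorem 2.* Put $\Delta:=2$, $m:=\lceil\ln B\rceil$, $\ell:=16m$, and $s:=2^{24}$. Fix $H\subseteq U$. For a point $z$, in each pair of siblings call the node $w$ with the smaller value $\tau_w(z)$ *light*, breaking ties by a fixed rule.

For a node $u$ at level $h\ge m$, let $u=u_1,u_2,\dots,u_h$ be the path from $u$ up to a child of the root, and let $w_j$ be the sibling of $u_j$. Call $u$ *regular for $z$* if, for every $j\in[h]$, at least $j/8$ of the nodes $u_1,\dots,u_j$ are light. Define $\psi_u(z):=\tau_u(z)$ if $u$ is regular for $z$, and $\psi_u(z):=0$ otherwise. We claim that

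$$\tau(z)\le\frac1B\,\mathbf 1_H(z)+\frac1m\sum_{u:\ h(u)\ge m}2^{-h(u)}\psi_u(z).\tag{12}$$

This follows from the standard rising-sun argument. On the path from the root to a uniform leaf, the $\ell$ non-root nodes are light independently with probability $1/2$. By (2), the fraction of leaves whose paths have fewer than $\ell/4$ light nodes is at most $\exp(-\ell/8)\le1/B$.

Consider the path to any other leaf. Let $d_h$ be the number of its light nodes at levels $1,\dots,h$, minus $h/8$. Then $d_0=0$, $d_\ell\ge2m$, and $d_h-d_{h-1}<1$. Hence there are at least $2m$ levels $h\ge1$ at which $d_h$ exceeds all earlier values. At least $m$ of them satisfy $h\ge m$, and the nodes at these levels are regular. So the leaf belongs to $I(u)$ for at least $m$ regular nodes $u$. Counting the leaves $i$ with $\{i\}\in\mathcal T(z)$ proves (12).

For a node $u$ at level $h\ge m$, let $Q_u$ be the cube of side $s$ with blocks $w_1,\dots,w_h$. Applying (9) to $\{u,w_1,\dots,w_h\}$ gives $r(Q_u)\le s\ell+1$.

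Regard $J$ as a subset of $[h]$. Let $j^*$ be the least $j\in[h]$ with $|[j]\setminus J|<j/8$, and put $j^*:=\infty$ if there is none. A union bound over the subsets of $[j]$ gives

$$\Pr[j^*>j]\le2^js^{-j/8}=4^{-j}\qquad(0\le j\le h).$$

Suppose that $j^*<\infty$ and that $u$ is regular for $y$. Then there is $j\in J\cap[j^*]$ such that $u_j$ is light for $y$. For this $j$,

$$\tau_{w_j}(y)\ge\tau_{u_j}(y)\ge2^{1-j}\tau_u(y).$$

Consequently, whenever $j^*<\infty$, we have

$$\psi_u(y)\le\sum_{j\in J\cap[j^*]}2^{j-1}\tau_{w_j}(y).$$

Since $j^*$ depends only on $J$, (10) gives $\mathbb E[\psi_u(y)\mid x,J]\le2^{j^*}/B$ in this case. If $j^*=\infty$, we use $\psi_u\le1$. Hence

$$\mathbb E[\psi_u(y)\mid x]\le\frac1B\sum_{j\ge1}2^j4^{1-j}+4^{-h}\le\frac5B.$$

By (7), (12), and Lemma 4,

$$\mathrm{hit}_X(H)\le\mathrm{hit}_{\{x\}}(H)+\frac5m\sum_{u:\ h(u)\ge m}2^{-h(u)}\,\mathrm{hit}_{Q_u}(H).$$

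The coefficients of the cubes sum to at most $5\ell/m=80$. Thus, Lemma 3 gives

$$\alpha(N(G_{2,\ell},U,B))\ge\frac{B}{1+80(s\ell+1)}=\Omega(B/\ln B).$$

This network has depth $\ell+1$, as required. ∎

### 5.5. A lower bound polynomial in the size

*Proof of Theorem 3.* Let $m$ be a positive integer. Put $\Sigma:=[4^6]$, $I:=[m]\times\{1,2\}$, $U:=\Sigma^I$, and $B:=|\Sigma|^m$. The directions are the $2^m$ sets that contain exactly one element of each pair $\{(j,1),(j,2)\}$.

The linkage graph $G$ consists of $U$ and the terminal set $\Sigma^m$. For each $z\in U$ and each direction $T$, it has an arc from $z$ to $z|_T$, regarded as an element of $\Sigma^m$. Repeated arcs are identified. The points of a line in direction $T$ have distinct restrictions to $T$, so $r(X)=B$.

Let $Q$ be the cube of side $64$ whose blocks are the $2m$ single coordinates. The terminals adjacent to $Q$ take at most $128$ values in each position. Hence $r(Q)\le128^m$.

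Fix $H\subseteq U$. We apply Lemma 4 to $\psi:=\tau^6$. By Minkowski's inequality and (8),

$$\mathbb E[\tau(y)^6\mid x,J]^{1/6}\le\frac1{2^m}\sum_{T\in\mathcal T}4^{-|T\cap J|}=\prod_{j=1}^m\zeta_j,$$

where $\zeta_j$ equals $1/4$, $5/8$, or $1$ according as $J$ contains two, one, or none of the elements of the $j$th pair. The variables $\zeta_j$ are independent, and

$$\mathbb E[\zeta_j^6]\le\mu:=\frac1{4^6}+\frac2{64}\Big(\frac58\Big)^6+\frac1{64^2}.$$

Thus $\mathbb E[\tau(y)^6\mid x]\le\mu^m$, and Lemma 4 gives $\mathbb E[\tau(x)^6]\le\mu^m\,\mathrm{hit}_Q(H)$. Since $(5/8)^6<1/16$, we have $128\mu<1/32+1/4+1/32<1/3$.

Put $\varepsilon:=3^{-m/6}$. The inequality of arithmetic and geometric means gives $\tau\le\frac56\varepsilon\mathbf 1_H+\frac16\varepsilon^{-5}\tau^6$. By (7),

$$\mathrm{hit}_X(H)\le\frac{5B\varepsilon}6\,\mathrm{hit}_{\{x\}}(H)+\frac{B\mu^m}{6\varepsilon^5}\,\mathrm{hit}_Q(H).$$

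Since $(128\mu)^m\le\varepsilon^6$, the sum $\sum_i\kappa_ir_i$ in Lemma 3 is at most $B\varepsilon$. Hence $N:=N(G,U,2^m)$ satisfies

$$\alpha(N)\ge3^{m/6}\ge2^{m/4}.$$

This network has depth two and $k=2^{25m}$ sources, so $2^{m/4}=k^{1/100}$. It has $k$ source arcs, at most $k$ arcs of infinite capacity, and $2^{24m}+2^{12m}\le k$ bottlenecks. ∎

Inequality (6) and the last step of the proof of Lemma 3 concern only coverage functions. Thus, the same bounds hold for approximating the corresponding gammoid rank functions by coverage functions. For height two, the restriction of $r$ to $U$ is the rank function of a transversal matroid. This gives the statements about transversal matroids in Section 1.

We have not optimized the exponent in Theorem 3. For integral networks of unrestricted depth, our results place the worst-case factor between $\Omega(B/\ln B)$ and $B$, and we leave this logarithmic gap open.
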